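# Lower Bounds for Lot-Sizing with Inventory Bounds, Fixed-Charge Production and Concave Inventory Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a storage capacity increases the complexity of the $T$-period lot-sizing problem with backlogging, when production costs are time-varying and of fixed-charge type and inventory costs are concave and nondecreasing. Suppose that inventory costs are accessed by lookups, each returning the total inventory cost of a run of periods at a fixed level of cumulative production. We solve the uncapacitated problem with $O(T\log^2 T)$ lookups and $O(T\log^3 T)$ further time. With a constant storage capacity, $\Theta(T^2)$ lookups are necessary and sufficient, even for randomized algorithms.

We also treat two classes of explicit inputs. For stationary piecewise linear inventory costs with integer breakpoints and total demand at most $T$, the uncapacitated problem takes $\tilde O(T^{5/3})$ time, while an $O(T^{2-\varepsilon})$ algorithm for the bounded problem would refute the Orthogonal Vectors hypothesis. For inventory costs with at most two linear pieces each, the uncapacitated problem takes $\tilde O(T)$ time, while the bounded problem is at least as hard as detecting a negative triangle on $\Theta(\sqrt T)$ vertices.

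Keywords: Lot-sizing; Storage capacity; Concave inventory costs; Lower bounds

## 1. Introduction

We study single-item lot-sizing with deterministic demands, backlogging and a warehouse of finite size. Production incurs a setup cost and a unit cost, both of which may change over time. Holding and backlogging costs are concave, as they are when storage is charged at a decreasing rate. Our question is whether the warehouse makes the problem harder to solve.

The uncapacitated model goes back to Wagner and Whitin [18], and its extension to backlogging to Zangwill [20]. With fixed-charge production and linear inventory costs, it can be solved in $O(T\log T)$ time (Aggarwal and Park [2], Federgruen and Tzur [8], Wagelmans et al. [17]). For general concave costs with backlogging, Aggarwal and Park [2] obtained $O(T^2)$.

Love [12] introduced inventory bounds and gave an $O(T^3)$ algorithm. Atamtürk and Küçükyavuz [4] obtained $O(T^2)$ for fixed-charge production and holding costs. Hwang and van den Heuvel [9] reported running times of $O(T^2)$, $O(T\log T)$ and $O(T)$ for concave, fixed-charge and nonspeculative costs with backlogging; the abstract of their journal article [10] lists the first and the last. These bounds equal the uncapacitated ones. They concluded that the storage constraint adds no complexity for these cost structures, and suggested that the same may be true of further models. Papadopoulos [13] recently gave matrix-searching algorithms for piecewise concave costs with stock limits.

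The related negative results that we know are of a different kind. Dey and Shah [7] bound the size of branch-and-bound trees for lot-sizing, and Phouratsamay et al. [14] show that inventory bounds can make a two-level problem NP-hard. We are not aware of an earlier polynomial separation between the bounded and uncapacitated single-level problems.

We give such a separation for fixed-charge production with concave inventory costs. This class lies between the fixed-charge and concave classes of [9], and to our knowledge the best published running time for it is $O(T^2)$, with or without a warehouse. We write $\tilde O$ to hide logarithmic factors.

- **Concave inventory costs (Theorem 1).** Suppose that cumulative inventory costs, such as those tabulated in the preprocessing step of [9], are accessed by unit-cost lookups. Then the uncapacitated problem takes $O(T\log^3T)$ time, whereas the bounded problem requires $T^2/48-O(T)$ lookups. This uses no complexity hypothesis.
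- **Stationary inventory costs (Theorem 2).** Suppose that all periods share one holding and one backlogging function, both piecewise linear with integer breakpoints, and that total demand is at most $T$. The input then consists of $O(T)$ numbers. The uncapacitated problem takes $\tilde O(T^{5/3})$ time. The bounded problem has no $O(T^{2-\varepsilon})$ algorithm unless the Orthogonal Vectors hypothesis fails.
- **Piecewise linear inventory costs (Theorem 3).** The uncapacitated problem takes time nearly linear in the number of pieces. With a warehouse, two pieces per function suffice to encode negative triangle detection on $\Theta(\sqrt T)$ vertices.

The hard instances have a constant storage capacity and time-varying, speculative production costs. They do not contradict the running times in [9]. They show that the quadratic bound cannot be improved in the lookup model even for fixed-charge production, and that the equality with the uncapacitated problem does not extend to this intermediate class.

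The source of the gap is visible in recursion (15) of [9], which needs a side condition to keep a production quantity nonnegative. Without a warehouse, the two ends of a lot can be optimized independently. With a warehouse, a lot may start at a level of cumulative production fixed by an earlier full warehouse. The possible starting and ending levels then interleave, and nonnegativity couples them. We use this coupling to force one small lot, which is free to choose both its period and its level. Optimizing that lot amounts to searching a matrix with $\Theta(T^2)$ entries.

Section 2 formulates the problem. Sections 3, 4 and 5 treat the three cost structures, each giving first the uncapacitated algorithm and then the lower bound. Section 6 concludes.

## 2. Problem Formulation and Optimality Properties

For $t=1,\dots,T$ we use the following notation.

- $d_t\ge0$ is the demand. We put $d_{s,t}=d_s+\dots+d_t$, $D_t=d_{1,t}$ and $D_0=0$.
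- $x_t$ is the production quantity, and $Z_t=x_1+\dots+x_t$ is the *level* of cumulative production.
- $u_t$ is the storage capacity, and $U_t=D_{t-1}+u_t$.
- $K_t\ge0$ and $p_t\ge0$ are the setup and unit production costs.
- $h_t$ and $b_t$ are the holding and backlogging cost functions. They are concave, nondecreasing and zero at zero.
- $c_t(y)=h_t((y-D_t)^+)+b_t((D_t-y)^+)$ is the inventory cost of period $t$ at level $y$.

The problem is

$$\min\ \sum_{t:\,x_t>0}(K_t+p_tx_t)+\sum_{t=1}^Tc_t(Z_t)$$

subject to

$$0=Z_0\le Z_1\le\dots\le Z_T=D_T,\qquad Z_t\le U_t\quad(t=1,\dots,T).\tag{1}$$

The inventory is $I_t=Z_t-D_t$, so the last constraint is the storage constraint $I_{t-1}+x_t\le u_t$ of [9]. Dropping it gives the *uncapacitated* problem.

A *lookup* takes periods $s\le t$ and a level $y\in[0,D_T]$, and returns

$$C(s,t,y)=\sum_{\tau=s}^tc_\tau(y).$$

An empty sum is zero. A single evaluation of $c_t$ is a lookup. So is every entry of the four tables used in [9]: the first two are $h(s,t)=C(s,t,D_t)$ and $b(s,t)=C(s,t-1,D_{s-1})$, and the other two are lookups at level $U_s$. In the *lookup model*, the numbers $d_t,u_t,K_t,p_t$ are given explicitly and inventory costs are available only through lookups. Running times count arithmetic operations and comparisons.

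**Property 1 (Love [12]).** There is an optimal plan in which every $Z_t$ belongs to $\{D_0,\dots,D_T\}\cup\{U_1,\dots,U_T\}$.

To see this, move a level outside this set up or down, in all periods that have this level. The cost is concave until the level meets the set or another level of the plan, so one of the two directions does not increase it.

Restricting $y$ and $y'$ to this set, with $y\le \min\{U_t,D_T\}$, gives the recursion

$$V_t(y)=c_t(y)+\min\Big\{V_{t-1}(y),\ K_t+p_ty+\min_{y'<y}\big(V_{t-1}(y')-p_ty'\big)\Big\},\tag{2}$$

where $V_0(0)=0$ and all other initial or infeasible states have infinite value. A running minimum handles each period in $O(T)$ steps. Hence $O(T^2)$ time and lookups always suffice.

## 3. Concave Inventory Costs

### 3.1 An $O(T\log^3T)$ Algorithm for the Uncapacitated Problem

Let $F(s)$ be the optimal cost of periods $s,\dots,T$ starting with zero inventory, and let $F(T+1)=0$. Some optimal plan splits at periods of zero inventory into intervals with at most one production each (Zangwill [20]). In the notation of [9], this gives

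$$f(i)=\min_{t\ge i}\{p_id_{i,t}+h(i,t)+F(t+1)\},\tag{3}$$

$$F(s)=\min_{i\ge s}\{b(s,i)+K_i+p_id_{s,i-1}+f(i)\}.\tag{4}$$

If $d_s=0$, then $F(s+1)$ is a further candidate in (4).

The matrices in (3) and (4) need not be Monge, because unit costs are arbitrary. However, consecutive rows differ by a concave function, and this is enough. The scheduling of deletions in the next proof is borrowed from kinetic data structures (Basch et al. [5]).

**Lemma 1.** Let $A$ have at most $N\ge2$ rows and at most $N$ columns, and let $y_1\le y_2\le\cdots$ be given numbers. Suppose that $A(i+1,j)-A(i,j)=\phi_i(y_j)$, with each $\phi_i$ concave. Then all row and column minima of $A$, with minimizers, can be found using $O(N\log N)$ entries and $O(N\log^2N)$ time.

**Proof.** Columns with equal $y_j$ differ by a constant, so it suffices to keep the smallest column of each such group. Assume therefore that the $y_j$ are distinct.

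For the row minima, view row $i$ as the points $(y_j,A(i,j))$. If a point lies on or above the chord of two points on either side of it, concavity of the $\phi_i$ shows that it does so in all later rows. Keep the live columns, initially all of them, in a balanced search tree. For each interior live column, find by binary search the first row in which it lies on or above the chord of its two live neighbors. Store these deadlines in a priority queue.

Process the rows in increasing order. While some deadline has been reached, delete that column and recompute the deadlines of its neighbors. A deleted column is never again smaller than both of the neighbors it had at deletion, so a live column attains the row minimum. When no deadline is due, the live points form a convex chain and binary search finds the minimum. There are at most $N$ deletions, and hence $O(N)$ binary searches in all.

For the column minima, insert the rows in decreasing order. When row $i$ is inserted,

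$$\min_{k>i}A(k,j)-A(i,j)=\min_{k>i}\,(\phi_i+\dots+\phi_{k-1})(y_j)$$

is a concave function of $y_j$. It is therefore nonnegative on an interval of columns, possibly empty. One binary search finds its maximum and two more find the ends of the interval. Row $i$ becomes the minimizer on this interval. A segment tree records the minimizers with $O(\log N)$ time per interval update or point query. Each row thus takes $O(\log N)$ entries and $O(\log^2N)$ time. □

We evaluate (3) and (4) by the usual divide and conquer over periods, keeping tentative values of $f$ and $F$. When a range $[l,r]$ is processed, $F(r+1)$ is final and all candidates with index above $r$ have been taken into account. If $l=r$, we finalize $f(l)$ and then $F(l)$ in constant time. Otherwise let $k=\lfloor(l+r)/2\rfloor$ and perform the following steps.

Step 1. Process $[k+1,r]$.

Step 2. Update $f(i)$ for $l\le i\le k$ with the candidates $k<t\le r$.

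Step 3. Update $F(s)$ for $l\le s\le k$ with the candidates $k<i\le r$.

Step 4. Process $[l,k]$.

In Step 2, passing from row $i$ to row $i-1$ adds $h_{i-1}(D_t-D_{i-1})$ and an affine function of $D_t$. This step is therefore a row minima problem of the type in Lemma 1. In Step 3, passing from row $i$ to row $i+1$ adds $b_i(D_i-D_{s-1})$ and an affine function of $D_{s-1}$. This is a column minima problem of the same type.

Each entry needs one lookup, and the recursion has depth $O(\log T)$. We obtain an optimal plan with $O(T\log^2T)$ lookups and $O(T\log^3T)$ further time.

### 3.2 Embedding a Matrix Search in the Bounded Problem

All our lower bounds use one construction. Its parameters are:

- integers $m\ge2$, $n\ge1$, $L\ge1$ and $z_1\ge\dots\ge z_n\ge0$, with $T=2m+n+2$;
- holding cost functions $h_1,\dots,h_T$ that are linear between consecutive integers, with integer slopes in $[0,\sigma]$;
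- integers $\kappa_i\ge0$ and $\pi_i$ for $0\le i\le n$;
- integers $v_j\ge4$ and $\omega_j$ for $1\le j\le m$.

Write $g_k=h_{m+1+k}$ for $1\le k\le n$, and $\Delta g(x)=g(x)-g(x-1)$. Define the integer matrices

$$R(i,j)=\sum_{k=1}^i\Delta g_k(jL+z_k),\qquad E(i,j)=\pi_i+\omega_j-\kappa_iv_j-R(i,j).\tag{5}$$

We build an instance whose optimal cost reveals whether $E$ has a negative entry. Concavity makes $R$ a Monge matrix, but the product $\kappa_iv_j$ can cancel this structure. The product arises from dividing a setup cost by the size of a small lot.

*Levels.* Let $\Gamma$ be the largest of $\sigma T$ and all the numbers $\kappa_i,|\pi_i|,v_j,|\omega_j|$. Put $W=4\Gamma^3$, $\delta_0=0$ and $\delta_j=\lceil W/v_j\rceil/W$ for $j\ge1$. Then, for $j\ge1$,

$$\frac1\Gamma\le\delta_j\le\frac14,\qquad 0\le\kappa_i(\delta_jv_j-1)\le\frac1{4\Gamma}<\delta_j.\tag{6}$$

The storage capacity is $u=mL+z_1$ in every period. Define

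$$Y_j=u+jL\quad(0\le j\le m+1),\qquad X_j=Y_j-\delta_j\quad(0\le j\le m),$$

$$\Lambda=Y_{m+1},\qquad Q=\Gamma\Lambda,\qquad M=10\Gamma Q.$$

*Periods.* Total demand is $D_T=\Lambda$, and backlogging costs $2M$ per unit in every period. With $z_0=z_1$, the remaining data are as follows. The numbers $\rho_j$ are defined below.

| Period | $t$ | $D_{t-1}$ | $p_t$ | $K_t$ |
|---|---|---|---|---|
| initial | $1$ | $0$ | $0$ | $0$ |
| filling $j$, $1\le j\le m$ | $1+j$ | $jL-\delta_j$ | $\Gamma$ | $M(jL/2-\delta_j)+\delta_j\omega_j-\rho_j$ |
| bridging $i$, $0\le i\le n$ | $m+2+i$ | $u-z_i$ | $M+\Gamma+\pi_i$ | $4Q-\kappa_i$ |
| closing $j$, $1\le j\le m$ | $m+n+2+j$ | $Y_j$ | $\Gamma$ | $M(m+1-j)L/2$ |

Every demand lies in $[0,u]$. The bound $U_t$ equals $u$ in period 1 and $X_j$ in filling period $j$. It is at least $Y_m$ in each bridging period and at least $\Lambda$ in each closing period.

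*Four-lot plans.* Let $\Pi(i,j)$ be the plan that raises the level to $u$ in period 1, to $X_j$ in filling period $j$, to $Y_j$ in bridging period $i$, and to $\Lambda$ in closing period $j$. This plan is feasible and never backlogs.

Let $\rho_j$ be the holding cost of $\Pi(0,j)$. It is a sum of four lookups, does not depend on the production costs, and satisfies $0\le\rho_j\le\sigma T\Lambda\le Q$. Since $M\ge40Q$, every setup cost other than $K_1$ is at least $3Q$.

Compared with $\Pi(0,j)$, the plan $\Pi(i,j)$ holds $jL+z_k-\delta_j$ units instead of $jL+z_k$ at the end of period $m+1+k$, for $k=1,\dots,i$. Its holding cost is therefore $\rho_j-\delta_jR(i,j)$. Its unit production costs total $\Gamma(\Lambda-u)+(M+\pi_i)\delta_j$. Put

$$V=M(m+1)L/2+4Q+\Gamma(\Lambda-u).$$

Adding the setup costs, we obtain

$$\begin{aligned}\operatorname{cost}\Pi(i,j)&=V-\kappa_i+\delta_j\big(\pi_i+\omega_j-R(i,j)\big)\\&=V+\delta_jE(i,j)+\kappa_i(\delta_jv_j-1).\end{aligned}\tag{7}$$

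The first line shows that this cost is at most $V+Q$.

**Lemma 2.** Some plan $\Pi(i,j)$ is optimal. The optimal cost is below $V$ if and only if $E$ has a negative entry.

**Proof.** The second statement follows from the first by (6), (7) and the integrality of $E$.

For the first statement we charge costs to individual units, as in the plant location formulation of Krarup and Bilde [11]. Say that unit $y\in(0,\Lambda]$ is produced in period $t$ if $Z_{t-1}<y\le Z_t$. This requires $y\le U_t$. Charge the unit

$$\gamma(t,y)=p_t+\sum_{\tau\ge t:\ D_\tau<y}\Delta h_\tau(\lceil y-D_\tau\rceil)+2M\,\big|\{\tau<t:D_\tau\ge y\}\big|.$$

The integral of the charges over $y$ is the cost of the plan without its setups. The middle term lies in $[0,\Gamma]$, and the last term is nonzero exactly when $y\le D_{t-1}$.

For $y\le u$ we have $\gamma(1,y)\le\Gamma\le\gamma(t,y)$ for all $t>1$. A unit $y>u$ cannot be produced in period 1, and its charge is

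$$\begin{cases}\text{in }[\Gamma,2\Gamma]&\text{in a filling period},\\ \text{in }[M,M+3\Gamma]&\text{in a bridging period},\\ \text{in }[\Gamma,2\Gamma]&\text{in closing period }j\text{, if }y>Y_j,\\ \text{at least }2M&\text{in closing period }j\text{, if }y\le Y_j.\end{cases}\tag{8}$$

Take any feasible plan, and let $S$ consist of period 1 and the production periods of the plan. The plan costs at least

$$\Phi(S)=\sum_{t\in S}K_t+\int_0^\Lambda\min\{\gamma(t,y):t\in S,\ y\le U_t\}\,dy.$$

Let $S_{ij}$ be the set of four production periods of $\Pi(i,j)$. By the bounds above, $\Pi(i,j)$ produces each unit in a cheapest admissible period of $S_{ij}$. Its cost is therefore exactly $\Phi(S_{ij})$.

Let $\alpha$ be the index of the last filling period in $S$, or $0$ if there is none. Let $\beta$ be the index of the first closing period in $S$, or $m+1$ if there is none. Put $\chi=1$ if $S$ contains a bridging period, and $\chi=2$ otherwise.

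Every unit above $u$ costs at least $\Gamma$. No filling period of $S$ can produce a unit in $(X_\alpha,Y_\beta]$, so by (8) such a unit costs at least $\chi M$. The integral is thus at least

$$\Gamma(\Lambda-u)+\chi M(Y_\beta-X_\alpha)^+-Q.$$

The setups cost at least $M(\alpha L/2-\delta_\alpha)-2Q+M(m+1-\beta)L/2$. Hence

$$\Phi(S)\ge V-7Q+M\xi,\qquad \xi=(\alpha-\beta)L/2-\delta_\alpha+\chi(Y_\beta-X_\alpha)^+.$$

Consider three cases.

- If $\alpha>\beta$, then $\xi\ge1/2-1/4$.
- If $\alpha<\beta$, then $Y_\beta-X_\alpha=(\beta-\alpha)L+\delta_\alpha$, so $\xi\ge1/2$.
- If $\alpha=\beta$ and $\chi=2$, then $1\le\alpha\le m$ and $\xi=\delta_\alpha$.

In each case $\xi\ge1/\Gamma$. Thus $\Phi(S)\ge V+3Q$, which exceeds the cost of every $\Pi(i,j)$.

It remains to consider $\alpha=\beta=j$ with some bridging period $i$ in $S$. Then $S\supseteq S_{ij}$, and we compare the two integrands. They agree for $y\le u$. On $(X_j,Y_j]$ both lie in $[M,M+3\Gamma]$, and elsewhere both lie in $[\Gamma,2\Gamma]$. The extra periods of $S$ therefore save at most $3\Gamma\Lambda=3Q$ in total, while each has a setup cost of at least $3Q$. Hence $\Phi(S)\ge\Phi(S_{ij})$. □

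We record three further features of the construction.

(i) Lemma 2 also holds when backlogging is forbidden, because no $\Pi(i,j)$ backlogs.

(ii) The demands can be made integral if the capacity may vary. In filling period $j$, take $D_{t-1}=jL$ and $u_t=u-\delta_j$, and define $\rho_j$ from these demands. Every $U_t$ is unchanged, and the same proof applies.

(iii) All data are multiples of $1/W$ and are bounded by a polynomial in $\Gamma$ and $\Lambda$. In our applications they have $O(\log T)$ bits, so the reductions do not depend on arithmetic with long numbers.

### 3.3 An $\Omega(T^2)$ Lower Bound

We first choose parameters that cancel the Monge structure of $R$. Let $L\ge2$. Given numbers $\epsilon_k(x)\in\{-1,0,1\}$, define $g_k$ by

$$\Delta g_k(x)=2\Lambda+1-2x+\epsilon_k(x),\qquad x=1,\dots,\Lambda,\tag{9}$$

with slope zero beyond $\Lambda$. For every choice of $\epsilon_k$, these slopes are nonincreasing and lie in $[0,2\Lambda]$. So $g_k$ is concave and nondecreasing, and we may take $\sigma=2\Lambda$. Given integers $\theta_i$, set

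$$\kappa_i=i,\qquad v_j=2Lj,\qquad\omega_j=0,\qquad\pi_i=\theta_i+\sum_{k=1}^i(2\Lambda+1-2z_k).$$

Substitution in (5) gives

$$E(i,j)=\theta_i-\sum_{k=1}^i\epsilon_k(jL+z_k).\tag{10}$$

Now let $T\ge8$, $m=\lfloor T/4\rfloor$, $n=T-2m-2$ and $L=2$. Let all $z_k$ and $\theta_i$ be zero, and let all holding functions other than the $g_k$ be zero. In the *base instance*, all $\epsilon_k$ vanish. Then $E=0$, so the optimal cost is at least $V$.

For $1\le i<n$ and $1\le j\le m$, form *instance $(i,j)$* by adding the function $\max\{0,1-|x-2j|\}$ to $g_i$ and subtracting it from $g_{i+1}$. This has the form (9), with $\epsilon_i(2j)=1$, $\epsilon_i(2j+1)=-1$ and $\epsilon_{i+1}=-\epsilon_i$. By (10) we have $E(i,j)=-1$, so the optimal cost is below $V$.

The two modified periods are $m+1+i$ and $m+2+i$. Both have cumulative demand $u$, so the two changes cancel at any common level. In particular, no $\rho_{j'}$ changes, and all these instances have the same explicit data.

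For the same reason, a lookup $C(s,t,y)$ can distinguish instance $(i,j)$ from the base instance only if

$$|y-u-2j|<1\quad\text{and}\quad\big(t=m+1+i\ \text{ or }\ s=m+2+i\big).$$

One lookup does this for at most two pairs $(i,j)$.

Consider a randomized algorithm that returns the optimal cost with probability at least $2/3$. With the same random choices, its runs on the base instance and on instance $(i,j)$ coincide until a distinguishing lookup is made. It returns a value of at least $V$ with probability at least $2/3$ on the former and at most $1/3$ on the latter. So the run on the base instance makes a lookup distinguishing $(i,j)$ with probability at least $1/3$.

Summing over the pairs, the expected number of lookups on the base instance is at least

$$m(n-1)/6=T^2/48-O(T).$$

An algorithm that returns an optimal plan obeys the same asymptotic bound, since $T$ more lookups give the cost of the plan.

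**Theorem 1:** Consider lot-sizing with backlogging, time-varying fixed-charge production costs and nondecreasing concave inventory costs, in the lookup model.

(a) The uncapacitated problem can be solved with $O(T\log^2T)$ lookups and $O(T\log^3T)$ further time.

(b) The bounded problem can be solved with $O(T^2)$ lookups and time. Every algorithm that solves it with probability at least $2/3$ makes at least $T^2/48-O(T)$ expected lookups on some instance with constant storage capacity. This lower bound also holds without backlogging.

## 4. Stationary Inventory Costs

Theorem 1 hides information in the cost functions. We now consider inputs that can be read completely in linear time. Call an instance *tabulated* if it satisfies the following conditions:

- $h_t=h$ and $b_t=b$ for all $t$;
- both functions are linear between consecutive integers and are given by their values at $0,1,\dots,T$;
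- $D_T\le T$.

Demands and capacities may be fractional, and production costs may vary over time.

### 4.1 An $\tilde O(T^{5/3})$ Algorithm for the Uncapacitated Problem

We implement lookups by combining blocks with fast convolution, a technique from string matching (Abrahamson [1]).

**Lemma 3.** For a tabulated instance, a lookup takes $O(T^{2/3})$ time after $\tilde O(T^{5/3})$ preprocessing. If the demands are integral, these bounds become $O(T^{1/2})$ and $\tilde O(T^{3/2})$.

**Proof.** It suffices to compute prefix sums $C(1,t,y)$. Let $\psi(x)=h(x)$ for $x\ge0$ and $\psi(x)=b(-x)$ for $x<0$, with arbitrary values at $\pm(T+1)$. Split $D_\tau=k_\tau+\varphi_\tau$ and $y=k+\varphi$ into integer and fractional parts. Then

$$c_\tau(y)=\psi(k-k_\tau)+|\varphi-\varphi_\tau|\,\big(\psi(k-k_\tau\pm1)-\psi(k-k_\tau)\big),\tag{11}$$

where the sign is plus if $\varphi_\tau\le\varphi$ and minus otherwise.

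For a set $S$ of periods, tabulate $\sum_{\tau\in S}\psi(k-k_\tau)$ and $\sum_{\tau\in S}\varphi_\tau\psi(k-k_\tau)$ for $k=-1,\dots,T+1$. These are two convolutions of length $O(T)$, so they take $\tilde O(T)$ time. If the sign in (11) is the same throughout $S$, the tables give $\sum_{\tau\in S}c_\tau(y)$ in constant time.

Cut the horizon into $B$ blocks of nearly equal length. Also sort the periods by $\varphi_\tau$ and cut this list into $B$ classes of nearly equal size. Build the tables for every intersection of a prefix of the blocks with a prefix or suffix of the classes. This takes $\tilde O(B^2T)$ time.

Given $t$ and $y$, there is a class such that all earlier classes have the plus sign and all later classes have the minus sign. Two tabulated sets cover $\{1,\dots,t\}$, apart from this class and one incomplete block. We evaluate the remaining $O(T/B)$ terms directly. Taking $B=\lceil T^{1/3}\rceil$ proves the first claim.

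With integral demands the sign is always plus, so no classes are needed. Preprocessing then takes $\tilde O(BT)$ time, and we take $B=\lceil T^{1/2}\rceil$. □

Theorem 1(a) now solves the uncapacitated problem in $\tilde O(T^{5/3})$ time, or in $\tilde O(T^{3/2})$ time for integral demands.

### 4.2 A Reduction from Orthogonal Vectors

In the *small inner product problem*, we are given vectors $a^1,\dots,a^N$ and $w^1,\dots,w^N$ in $\{0,1\}^r$ and an integer $q\in[1,r]$. We must decide whether $\langle a^\ell,w^{\ell'}\rangle<q$ for some pair. The case $q=1$ is the Orthogonal Vectors problem (see Williams [19]).

The *Orthogonal Vectors hypothesis* states that for every $\varepsilon>0$ there is a constant $c$ such that this case, with $r=c\log N$, cannot be solved in $O(N^{2-\varepsilon})$ time. Several related hypotheses, including the Strong Exponential Time Hypothesis, have recently been refuted; see [3] and the account in [6]. We know of no refutation of this one. The reduction below is valid whatever its status.

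Assume that $N\ge2$ and that no $a^\ell$ is zero, since a zero vector makes the answer yes. We store the vectors $w^\ell$ in the holding cost function and the vectors $a^\ell$ in the demands. Take $m=N$, $L=2r$ and $n=8Nr$.

*The holding cost.* For an integer $c$, let $[c]\in\{1,\dots,N\}$ be congruent to $c$ modulo $N$. For $c\ge0$ and $1\le e\le r$, put

$$\epsilon(cL+e)=w^{[c]}_e,\qquad\epsilon(cL+r+e)=-w^{[c]}_e.$$

Every period uses the function (9) with this $\epsilon$.

*The demands.* The sequence $z_1,z_2,\dots$ consists of groups $\ell=1,\dots,N$, followed by zeros up to length $n$. The first half of group $\ell$ lists the numbers $(N-\ell)L+r+e$, and its second half lists the numbers $(N-\ell)L+e$. In both halves, $e$ runs in decreasing order over the coordinates with $a^\ell_e=1$.

The sequence is nonincreasing and $z_1\le NL$. Hence

$$D_T=(2N+1)L+z_1\le8Nr\le T,$$

so the instance is tabulated, with $T=O(Nr)$.

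*The thresholds.* In the sum in (10), the first half of group $\ell$ contributes $-\langle a^\ell,w^{[j-\ell]}\rangle$, and the second half cancels this contribution. Let $i_\ell$ be the last index of the first half. Set $\theta_{i_\ell}=-q$ for each $\ell$, and $\theta_i=n$ for all other $i$. Then

$$E(i_\ell,j)=\langle a^\ell,w^{[j-\ell]}\rangle-q,$$

and all other rows of $E$ are nonnegative. As $j$ runs over $1,\dots,N$, so does $[j-\ell]$. By Lemma 2, the optimal cost is below $V$ exactly when some inner product is below $q$.

Lemma 3 computes all $\rho_j$ in $\tilde O(T^{5/3})$ time, and the remaining data take linear time. Feature (ii) of the construction gives the same reduction with integral demands.

**Theorem 2:** Consider tabulated instances of lot-sizing with backlogging and time-varying fixed-charge production costs.

(a) The uncapacitated problem can be solved in $\tilde O(T^{5/3})$ time, and in $\tilde O(T^{3/2})$ time if demands are integral.

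(b) If the bounded problem can be solved in $O(T^{2-\varepsilon})$ time for some $0<\varepsilon<1/3$, then the small inner product problem can be solved in $O((Nr)^{2-\varepsilon})$ time, and the Orthogonal Vectors hypothesis is false. This holds already for constant capacity with rational demands, and for rational capacities with integral demands, in each case with or without backlogging.

## 5. Piecewise Linear Inventory Costs

Finally, let $h_t$ and $b_t$ be continuous piecewise linear functions that are listed separately for each period. Let $P\ge T$ be their total number of pieces. There is no restriction on total demand.

### 5.1 An $\tilde O(P)$ Algorithm for the Uncapacitated Problem

Each $c_t(y)$ is an affine function plus one term $\lambda(y-\nu)^+$ for each of its breakpoints $\nu$. Build a balanced binary tree over the periods. At each node, store the sum of the affine parts of its periods and their sorted breakpoints, with prefix sums of $\lambda$ and $\lambda\nu$. This takes $O(P\log P)$ time.

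A range of periods splits into $O(\log T)$ nodes, and one binary search evaluates each node. A lookup therefore takes $O(\log T\log P)$ time. By Theorem 1(a), the total running time is $O((P+T\log^3T)\log P)$.

### 5.2 A Reduction from Negative Triangle

In the *negative triangle problem*, we are given three $N\times N$ integer matrices $w_1,w_2,w_3$. Their entries have absolute value at most $H$, where $1\le H\le N^{O(1)}$. We must decide whether

$$w_1(\alpha,\beta)+w_2(\beta,\zeta)+w_3(\zeta,\alpha)<0$$

for some $\alpha,\beta,\zeta$. The problem is equivalent to all-pairs shortest paths under subcubic reductions (Vassilevska Williams and Williams [16]).

Let $N\ge2$. Take $m=N^2$, $n=2N^2$, $L=1$ and all $z_k=0$, so that $T=4N^2+2$. Identify column $j=(\beta-1)N+\zeta$ with the pair $(\beta,\zeta)$. Put $\lambda=4H$, $\eta=4N$ and $\mu=2\lambda N$.

*The holding costs.* For $1\le\alpha,\beta\le N$, let

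$$G(\alpha,\beta)=\lambda\alpha(N+1-\beta)-w_1(\alpha,\beta),$$

and let $G=0$ when $\alpha=0$ or $\beta=N+1$. The mixed difference

$$a(\alpha,\beta)=G(\alpha,\beta)-G(\alpha,\beta+1)-G(\alpha-1,\beta)+G(\alpha-1,\beta+1)$$

equals $\lambda$ plus at most four signed entries of $w_1$. It therefore lies in $[0,8H]$.

Arrange $g_1,\dots,g_n$ in $N$ rounds of length $2N$. Round $\alpha$ consists of the functions $a(\alpha,\beta')\min\{x,\beta'N\}$ for $\beta'=1,\dots,N$, followed by $N$ zero functions. All other holding costs are zero. Every function is concave and nondecreasing and has at most two pieces.

Call $i=2N(\alpha-1)+N+\zeta'$, for $1\le\zeta'\le N$, the *test row* $(\alpha,\zeta')$. For this row and column $j=(\beta,\zeta)$, telescoping gives

$$R(i,j)=\sum_{\alpha'\le\alpha}\ \sum_{\beta'\ge\beta}a(\alpha',\beta')=G(\alpha,\beta).$$

*The production costs.* We use a squared penalty to enforce $\zeta=\zeta'$. For columns and test rows, set

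$$v_j=\beta+\eta\zeta,\qquad\omega_j=w_2(\beta,\zeta)+2\mu\beta\zeta+\mu\eta\zeta^2,$$

$$\kappa_i=\lambda\alpha+2\mu\zeta',\qquad\pi_i=w_3(\zeta',\alpha)+\lambda\alpha(N+1)+\lambda\eta\alpha\zeta'+\mu\eta\zeta'^2.$$

For all other rows set $\kappa_i=\pi_i=0$. Those rows of $E$ are positive, because

$$\omega_j\ge\mu\eta-H=8\lambda N^2-H\quad\text{and}\quad R(i,j)\le G(N,1)\le\lambda N^2+H.$$

For a test row, (5) becomes

$$E(i,j)=w_1(\alpha,\beta)+w_2(\beta,\zeta)+w_3(\zeta',\alpha)+\mu\eta(\zeta-\zeta')^2+(\zeta-\zeta')(2\mu\beta-\lambda\eta\alpha).$$

Both $2\mu\beta$ and $\lambda\eta\alpha$ lie in $[0,\mu\eta/2]$. If $\zeta\ne\zeta'$, it follows that $E(i,j)\ge\mu\eta/2-3H>0$. If $\zeta=\zeta'$, then $E(i,j)$ is the weight of the triangle $(\alpha,\beta,\zeta)$. By Lemma 2, the optimal cost is below $V$ exactly when a negative triangle exists.

Finally, $\rho_j=\sum_kg_k(j)=\sum_{j'\le j}R(n,j')$, and $n$ is a test row. The whole instance can therefore be built in $O(N^2)$ time.

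**Theorem 3:** Consider lot-sizing with backlogging, time-varying fixed-charge production costs, and continuous, nondecreasing, piecewise linear concave inventory costs with $P$ pieces in total.

(a) The uncapacitated problem can be solved in $O((P+T\log^3T)\log P)$ time.

(b) Suppose that the bounded problem, restricted to constant capacity and at most two pieces per function, can be solved in $O(T^c)$ time for some $c\ge1$. Then the negative triangle problem can be solved in $O(N^{2c})$ time. This also holds without backlogging.

For example, an $O(T^{1.4})$ lot-sizing algorithm would detect negative triangles in $O(N^{2.8})$ time. The recent subcubic algorithms for weighted triangle problems in [3, 6] have exponents above $2.9$.

## 6. Conclusion

For fixed-charge production and concave inventory costs, a constant storage capacity raises the number of lookups needed from nearly linear to quadratic. The simple recursion (2) is therefore optimal in the lookup model. Under the Orthogonal Vectors hypothesis, its exponent is also optimal for tabulated inputs, where the uncapacitated problem is polynomially easier.

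The lower bounds carry over to two neighboring models. The constraint $Z_t\le U_t$ is a cumulative production capacity, so they apply to lot-sizing with cumulative capacities (Sargut and Romeijn [15]) under the same cost structures. Also, reversing time, with $Z'_t=D_T-Z_{T-t}$ and $D'_t=D_T-D_{T-t}$, exchanges stock and backlog. The bounds therefore hold in Love's model [12] with an unlimited warehouse and a time-varying limit on backlog alone.

Two questions remain open. For two-piece inventory costs, Theorem 3 gives evidence only against exponents below $3/2$, while (2) is quadratic. Moreover, our construction relies on time-varying setup costs to create the term $\kappa_iv_j$, and we do not know whether the separation survives a stationary setup cost.
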